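\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{innerrestate}{Restatement of Lemma}
\newenvironment{restatelem}[1]
  {\renewcommand\theinnerrestate{#1}\innerrestate}{\endinnerrestate}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sr}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of the Tight Margin Bound\\
for Voting Classifiers over Finite Hypothesis Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the tight margin-based generalization bound of Larsen
and Schalburg for voting classifiers over a finite hypothesis set. Its only
probabilistic tools are Hoeffding's inequality, a Chernoff bound and one union
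bound.
\end{abstract}

\section{Introduction}
Boosting algorithms such as AdaBoost~\cite{FS97} predict by a weighted vote
among simple base classifiers. Such votes often generalize well even when they
involve very many voters. Margin theory, introduced by Schapire, Freund,
Bartlett and Lee~\cite{SFBL98}, accounts for this by bounding the error in
terms of how decisively the vote is won on the training data.

Let $\Hc$ be a finite set of measurable functions from a domain $\Xc$ to
$\{-1,+1\}$. The voting classifiers over $\Hc$ are the members of its convex
hull
\[
\Cc(\Hc)=\Big\{\sum_{h\in\Hc}a_hh \;\Big|\; a_h\ge0,\ \sum_{h\in\Hc}a_h=1\Big\},
\]
and the margin of $f\in\Cc(\Hc)$ on a labeled point $(x,y)$ is $yf(x)$. Given a
distribution $\Dc$ over $\Xc\times\{-1,+1\}$ and a training set
$\Sr=((x_i,y_i))_{i=1}^n\sim\Dc^n$, the two quantities to compare are the error
and the empirical margin loss,
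\[
\Lc_\Dc(f)=\Pr_{(x,y)\sim\Dc}[yf(x)\le0],
\qquad
\Lc_\Sr^\theta(f)=\frac{|\{i: y_if(x_i)\le\theta\}|}{n}.
\]

After the first bound of~\cite{SFBL98}, and Breiman's sharper bound~\cite{B99}
for the case $\Lc^\theta_\Sr(f)=0$, Gao and Zhou~\cite{GZ13} showed that with
probability $1-\delta$, all $f\in\Cc(\Hc)$ satisfy
\[
\Lc_\Dc(f)\le\Lc^\theta_\Sr(f)+c\left(
\sqrt{\Lc^\theta_\Sr(f)\left(\frac{\ln(n)\ln|\Hc|}{\theta^2n}
+\frac{\ln(e/\delta)}{n}\right)}
+\frac{\ln(n)\ln|\Hc|}{\theta^2n}+\frac{\ln(e/\delta)}{n}\right).
\]
The lower bounds of~\cite{GKLMN19,GKL20} left room for improvement in the two
factors $\ln n$. Larsen and Schalburg~\cite{LS25b} replaced these by
$\ln(e/\Lc^\theta_\Sr(f))$ and $\ln(\theta^2n/\ln|\Hc|)$, which
matches~\cite{GKL20} in the range where that lower bound applies.

\subsection*{Our Contribution}
We give a simpler proof of their theorem.

\begin{theorem}[Larsen and Schalburg~\cite{LS25b}]\label{thm:main}
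There is a universal constant $c>0$ with the following property. For any
distribution $\Dc$ over $\Xc\times\{-1,+1\}$, finite
$\Hc\subseteq\{-1,+1\}^\Xc$, $n\ge1$ and $0<\delta<1$, with probability at
least $1-\delta$ over $\Sr\sim\Dc^n$, every $f\in\Cc(\Hc)$ and every
$\theta\in\big(\sqrt{e\ln(|\Hc|)/n},1\big]$ satisfy
\begin{align*}
\Lc_\Dc(f)\le\Lc^\theta_\Sr(f)+c\Bigg(&
\sqrt{\Lc^\theta_\Sr(f)\left(
\frac{\ln(e/\Lc^\theta_\Sr(f))\ln|\Hc|}{\theta^2n}
+\frac{\ln(e/\delta)}{n}\right)}\\
&+\frac{\ln(\theta^2n/\ln|\Hc|)\ln|\Hc|}{\theta^2n}
+\frac{\ln(e/\delta)}{n}\Bigg).
\end{align*}
\end{theorem}
Expressions of the form $0\cdot\ln(1/0)$ are read as $0$.

The proof in~\cite{LS25b} discretizes $f$ once and controls the discretization
error by Rademacher complexity. This requires the contraction inequality,
estimates on the derivatives of binomial tails, and a rescaling of the margins.
It also partitions the classifiers by their true margin loss, and needs a
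second generalization bound to relate that loss to the empirical one. None of
these steps occurs here. We discretize $f$ at a sequence of scales and combine
the discretizations by a simple rule with two thresholds. The main step then
becomes an application of the triangle inequality.

Section~\ref{sec:overview} explains the idea, and Section~\ref{sec:proof}
derives the theorem from four lemmas. Each of them is proved in a few lines, in
Sections~\ref{sec:stable} and~\ref{sec:links} and Appendix~\ref{sec:extra}.

\subsection*{Other Related Work}
The method of~\cite{LS25b} comes from the same authors' work on
halfspaces~\cite{LS25a}, and margin bounds via Rademacher complexity go back to
Koltchinskii and Panchenko~\cite{KP02}. For base classes of finite
VC-dimension, which we do not treat, see H{\o}gsgaard and Larsen~\cite{HL25}
and the tight bound of H{\o}gsgaard~\cite{H26} for zero empirical margin loss.

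Our proof is a chaining argument, and most of its ingredients are known.
Approximating a convex combination by sampling is Maurey's empirical method,
which~\cite{SFBL98} used for margin bounds. Chaining such approximations by a
direct union bound is the approach of Bourgain~\cite{B14} and of Haviv and
Regev~\cite{HR15} to the restricted isometry property. In particular, Haviv and
Regev choose approximations that are accurate on most of the population and
most of the sample at once, as we do in Lemma~\ref{lem:sample}. For VC classes,
Li, Long and Srinivasan~\cite{LLS01} used chaining to obtain the sharp
logarithm in relative deviation bounds.

More recently, Alon, Hanneke, Moran and Waknine~\cite{AHMW26} combined chaining
with covers that allow a margin to prove optimal uniform convergence rates, and
Zou~\cite{Z26} applied chaining to partial concept classes. We use no result
from these two papers, and claim no priority for the idea of chaining across a
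margin. Our contribution is the short route to Theorem~\ref{thm:main}.

\section{Proof Overview}\label{sec:overview}
This section is informal and suppresses constants and $\delta$. Write
$L=\Lc^\theta_\Sr(f)$ and $\eps=\ln(|\Hc|)/(\theta^2n)$, and think of
$L\ge\eps$. The target is $\Lc_\Dc(f)-L\lesssim\sqrt{Ls\eps}+s\eps$ with
$s\approx\ln(e/L)$.

\subsubsection*{Previous Proofs}
Following~\cite{SFBL98}, sample $N\approx s/\theta^2$ base classifiers
according to the weights of $f$ and let $g$ be their average. Then $g$ is
within $\theta/2$ of $f$ on all but an $e^{-s}$ fraction of the points. Up to
these exceptions, the set $A_0=\{(x,y):yg(x)\le\theta/2\}$ contains all errors
of $f$ and no point where $f$ has margin above $\theta$. There are at most
$|\Hc|^N$ candidates for $A_0$, so a union bound gives
\[
\Lc_\Dc(f)-L\lesssim\sqrt{(L+e^{-s})s\eps}+s\eps+e^{-s}.
\]
For $s\approx\ln(e/L)$, only the last term is too large. It is this term
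that~\cite{LS25b} reduces by Rademacher complexity.

\subsubsection*{Our Key Simplification}
We repair the exceptions instead, using increasingly accurate discretizations
$g_1,g_2,\dots$ to produce sets $A_1,A_2,\dots$. A later set comes from a
larger family, which we can afford if it differs from its predecessor on very
few points. Thresholding every $g_k$ at $\theta/2$ does not achieve this, since
a point where $f$ has margin $\theta/2$ may change sides at every step.

However, a point with margin in $(0,\theta]$ is allowed to end up on either
side. We therefore \emph{keep the previous decision} whenever $yg_k(x)$ lies in
a band around $\theta/2$, as a thermostat does, and we \emph{widen the band} at
every step while staying inside $(0,\theta)$. A point can then change sides
only if $g_k$ and $g_{k-1}$ differ on it by more than the widening. In that
case one of them approximates $f$ badly there, whatever the margin of $f$ is.

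In step $k$ we widen the band by about $2^{-k}\theta$ and use $8^kN$ base
classifiers. Then only an $\exp(-2^{k-1}s)$ fraction of the points change
sides, and all the repairs together cost
\[
\sum_{k\ge1}\sqrt{\exp(-2^{k-1}s)\cdot8^ks\eps}
\lesssim\sqrt{e^{-s}s\eps}\approx\sqrt{Ls\eps}.
\]

\section{Main Proof}\label{sec:proof}
Subsection~\ref{subsec:prelim} collects two standard facts and defines the sets
$A_k$. Subsection~\ref{subsec:proof} proves the theorem.

\subsection{Preliminaries}\label{subsec:prelim}
For $A\subseteq\Xc\times\{-1,+1\}$, let $\Dc(A)$ be its probability and
$\Sr(A)$ the fraction of training points in it, and write $(\Dc\pm\Sr)(A)$ for
$\Dc(A)\pm\Sr(A)$. We abbreviate $\{(x,y):yg(x)\le t\}$ by $\{yg\le t\}$, and
similarly for other conditions. Let $\Cc_N$ be the set of averages of $N$
members of $\Hc$, with repetitions allowed, so that $|\Cc_N|\le|\Hc|^N$.

\subsubsection*{Two Standard Facts}
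The first fact is Okamoto's form of the Chernoff bound~\cite{O59}, and the
second is discretization by sampling. Both are proved in
Appendix~\ref{sec:extra}.

\begin{lemma}\label{lem:sqrt}
For every fixed measurable set $A$ and every $w>0$,
\[
\Pr_{\Sr\sim\Dc^n}\Big[\big|\sqrt{\Dc(A)}-\sqrt{\Sr(A)}\big|>\sqrt w\Big]
\le2e^{-nw}.
\]
\end{lemma}

\begin{lemma}\label{lem:sample}
For every training set $\Sr$, every $f\in\Cc(\Hc)$, every integer $N\ge1$ and
every $\eta>0$, some $g\in\Cc_N$ satisfies
$(\Dc+\Sr)(\{|g-f|>\eta\})\le4\exp(-N\eta^2/2)$.
\end{lemma}

If $\Hc=\{h\}$, then Theorem~\ref{thm:main} follows from Lemma~\ref{lem:sqrt}
with $A=\{yh\le0\}$ and $w=\ln(2/\delta)/n$. From here on, $|\Hc|\ge2$.

\subsubsection*{Chains of Sets}
Let $m,s\ge1$ be integers, where $1/m$ plays the role of the margin. For
$k\ge0$ put
\[
t_k=\frac{1}{2^{k+1}m},\qquad
N_k=72\cdot8^km^2s,\qquad
W_{m,s}=\frac{3N_0\ln|\Hc|+\ln(1/\delta)}{n}.
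\]
Every sequence $g_0,g_1,\dots$ with $g_k\in\Cc_{N_k}$ defines an
\emph{$(m,s)$-chain} of sets by $A_{-1}=\emptyset$ and
\begin{equation}\label{eq:chain}
A_k=\{yg_k\le t_k\}\ \cup\ \big(A_{k-1}\cap\{yg_k\le 1/m-t_k\}\big).
\end{equation}
The \emph{level-$k$ links} of the chain are the two sets
$A_k\setminus A_{k-1}$ and $A_{k-1}\setminus A_k$. In particular, $A_0$ is a
level-$0$ link.

We need two properties of chains. The first is deterministic and is proved in
Section~\ref{sec:stable}.

\begin{lemma}\label{lem:stable}
Given an $(m,s)$-chain and $f\in\Cc(\Hc)$, let $B_k=\{|g_k-f|>t_k/3\}$. Then
\begin{enumerate}
\item[(a)] for $k\ge0$, we have $\{yf\le0\}\subseteq A_k\cup B_k$ and
$A_k\subseteq\{yf\le1/m\}\cup B_k$;
\item[(b)] for $k\ge1$, both level-$k$ links are contained in
$B_{k-1}\cup B_k$.
\end{enumerate}
\end{lemma}

The second is a union bound and is proved in Section~\ref{sec:links}.

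\begin{lemma}\label{lem:links}
With probability at least $1-\delta$ over $\Sr\sim\Dc^n$, for all $m,s\ge1$ and
$k\ge0$, every level-$k$ link $A$ of every $(m,s)$-chain satisfies
\[
\big|\sqrt{\Dc(A)}-\sqrt{\Sr(A)}\big|\le\sqrt{8^kW_{m,s}}.
\]
\end{lemma}

\subsection{Proof}\label{subsec:proof}
Fix a training set $\Sr$ for which the conclusion of Lemma~\ref{lem:links}
holds. That conclusion covers all chains, so the choices below may depend on
$\Sr$. Fix $f$ and $\theta$ as in Theorem~\ref{thm:main}, and set
\[
L=\Lc^\theta_\Sr(f),\qquad
\eps=\frac{\ln|\Hc|}{\theta^2n}<\frac1e,\qquad
m=\lceil1/\theta\rceil,\qquad
s=\left\lfloor\ln\frac{e}{\max\{L,\eps\}}\right\rfloor\ge1,\qquad
W=W_{m,s}.
\]
Since $1/\theta\le m\le2/\theta$, we have
\begin{equation}\label{eq:W}
\eps\le W\le864\,s\eps+\frac{\ln(1/\delta)}{n}
\qquad\text{and}\qquad
e^{-s}\le\max\{L,\eps\}\le L+W.
\end{equation}
For each $k\ge0$, let $g_k\in\Cc_{N_k}$ be given by Lemma~\ref{lem:sample} with
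$\eta=t_k/3$, and let $(A_k)$ be the resulting chain. As
$N_kt_k^2/18=2^ks$, the sets $B_k$ of Lemma~\ref{lem:stable} satisfy
\begin{equation}\label{eq:bad}
(\Dc+\Sr)(B_k)\le4\exp(-2^ks).
\end{equation}
Lemma~\ref{lem:stable}(a) and $1/m\le\theta$ give
$\Lc_\Dc(f)\le\Dc(A_K)+\Dc(B_K)$ and $\Sr(A_K)\le L+\Sr(B_K)$ for every
$K\ge0$. Combining the two and telescoping,
\begin{equation}\label{eq:tele}
\begin{split}
\Lc_\Dc(f)-L
&\le(\Dc+\Sr)(B_K)+(\Dc-\Sr)(A_K)\\
&=(\Dc+\Sr)(B_K)+(\Dc-\Sr)(A_0)\\
&\qquad+\sum_{k=1}^K\Big[(\Dc-\Sr)(A_k\setminus A_{k-1})
-(\Dc-\Sr)(A_{k-1}\setminus A_k)\Big].
\end{split}
\end{equation}

At level $0$, we have $\Sr(A_0)\le L+4e^{-s}\le5(L+W)$. Squaring the bound
$\sqrt{\Dc(A_0)}\le\sqrt{\Sr(A_0)}+\sqrt W$ of Lemma~\ref{lem:links} gives
\[
(\Dc-\Sr)(A_0)\le2\sqrt{\Sr(A_0)W}+W\le6\sqrt{(L+W)W}.
\]

Next let $A$ be one of the two links at a level $k\ge1$. By
Lemma~\ref{lem:stable}(b), \eqref{eq:bad}, the inequality
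$2^{k-1}s\ge2^{k-1}+s-1$ and~\eqref{eq:W},
\[
(\Dc+\Sr)(A)\le8\exp(-2^{k-1}s)\le8e^{1-2^{k-1}}(L+W).
\]
Since $|p-q|\le\sqrt{2(p+q)}\,|\sqrt p-\sqrt q|$ for $p,q\ge0$,
Lemma~\ref{lem:links} gives
\[
|(\Dc-\Sr)(A)|\le4\sqrt{8^ke^{1-2^{k-1}}}\cdot\sqrt{(L+W)W}.
\]

The sum $\kappa=\sum_{k\ge1}\sqrt{8^ke^{1-2^{k-1}}}$ is a finite absolute
constant, and $(\Dc+\Sr)(B_K)\to0$ by~\eqref{eq:bad}. Letting $K\to\infty$
in~\eqref{eq:tele} therefore yields
\[
\Lc_\Dc(f)-L\le(6+8\kappa)\sqrt{(L+W)W}\le(6+8\kappa)\big(\sqrt{LW}+W\big).
\]
Finally, insert the upper bound on $W$ from~\eqref{eq:W}. In the term
$\sqrt{LW}$, which vanishes if $L=0$, use $s\le\ln(e/L)$. In the term $W$, use
$s\le\ln(e/\eps)\le2\ln(1/\eps)=2\ln(\theta^2n/\ln|\Hc|)$. This proves
Theorem~\ref{thm:main}.\qed

\section{Conclusion}
The sampling argument of~\cite{SFBL98} suffices for the tight margin bound once
it is repeated at all scales and the scales are joined by the
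rule~\eqref{eq:chain}. The values of the base classifiers enter the proof only
through Hoeffding's inequality in Lemma~\ref{lem:sample}. Hence the same proof
gives Theorem~\ref{thm:main} for every finite $\Hc\subseteq[-1,1]^\Xc$.

\section{Stability of Chains}\label{sec:stable}
Here we show that a chain can misplace or move a point only where a
discretization is inaccurate.

\begin{restatelem}{\ref{lem:stable}}
Given an $(m,s)$-chain and $f\in\Cc(\Hc)$, let $B_k=\{|g_k-f|>t_k/3\}$. Then
\begin{enumerate}
\item[(a)] for $k\ge0$, we have $\{yf\le0\}\subseteq A_k\cup B_k$ and
$A_k\subseteq\{yf\le1/m\}\cup B_k$;
\item[(b)] for $k\ge1$, both level-$k$ links are contained in
$B_{k-1}\cup B_k$.
\end{enumerate}
\end{restatelem}
\begin{proof}
Since $t_k\le1/m-t_k$, the definition~\eqref{eq:chain} implies that for all
$k\ge0$,
\begin{equation}\label{eq:sandwich}
\{yg_k\le t_k\}\subseteq A_k\subseteq\{yg_k\le1/m-t_k\}.
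\end{equation}
Outside $B_k$ the margins of $f$ and $g_k$ differ by less than $t_k$, so (a)
follows.

For (b), apply~\eqref{eq:chain} at level $k$ and~\eqref{eq:sandwich} at level
$k-1$, where $t_{k-1}=2t_k$:
\begin{align*}
(x,y)\in A_k\setminus A_{k-1}
&\quad\Longrightarrow\quad
yg_k(x)\le t_k\ \text{ and }\ yg_{k-1}(x)>2t_k,\\
(x,y)\in A_{k-1}\setminus A_k
&\quad\Longrightarrow\quad
yg_k(x)>1/m-t_k\ \text{ and }\ yg_{k-1}(x)\le1/m-2t_k.
\end{align*}
In both cases $|g_k(x)-g_{k-1}(x)|>t_k=t_k/3+t_{k-1}/3$. By the triangle
inequality, $(x,y)\in B_k\cup B_{k-1}$.
\end{proof}

\section{Generalization Bound for Links}\label{sec:links}
Here we count the links and take the union bound.

\begin{restatelem}{\ref{lem:links}}
With probability at least $1-\delta$ over $\Sr\sim\Dc^n$, for all $m,s\ge1$ and
$k\ge0$, every level-$k$ link $A$ of every $(m,s)$-chain satisfies
$\big|\sqrt{\Dc(A)}-\sqrt{\Sr(A)}\big|\le\sqrt{8^kW_{m,s}}$.
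\end{restatelem}
\begin{proof}
Fix $m,s,k$. The two level-$k$ links are determined by $g_0,\dots,g_k$. They
thus range over a family of at most
$2|\Hc|^{N_0+\dots+N_k}\le2|\Hc|^{2N_k}$ sets, and this family does not depend
on $\Sr$. Since $n8^kW_{m,s}\ge3N_k\ln|\Hc|+\ln(1/\delta)$,
Lemma~\ref{lem:sqrt} shows that each of these sets violates the bound with
probability at most $2\delta|\Hc|^{-3N_k}$. Using $|\Hc|\ge2$ and
$N_k\ge m+s+k+3$, the total failure probability is at most
\[
\sum_{m,s\ge1}\sum_{k\ge0}4\delta|\Hc|^{-N_k}
\le4\delta\sum_{m,s\ge1}\sum_{k\ge0}2^{-(m+s+k+3)}=\delta.\qedhere
\]
\end{proof}

\appendix
\section{Additional Proofs}\label{sec:extra}

\begin{proof}[Proof of Lemma~\ref{lem:sqrt}]
Let $p=\Dc(A)$. If $p=0$ then $\Sr(A)=0$ almost surely, so assume $p>0$. For
$q>0$ put $\lambda=\frac12\ln(q/p)$. Markov's inequality, followed by two uses
of $1+u\le e^u$, gives
\[
\Pr[\lambda\Sr(A)\ge\lambda q]
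\le\big(1+p(e^\lambda-1)\big)^ne^{-\lambda nq}
\le\exp\big(np(e^\lambda-1)+nq(e^{-\lambda}-1)\big)
=e^{-n(\sqrt p-\sqrt q)^2}.
\]
The event on the left is $\Sr(A)\ge q$ if $q>p$, and $\Sr(A)\le q$ if $q<p$.
For the upper deviation take $\sqrt q=\sqrt p+\sqrt w$. The lower deviation is
possible only if $p>w$, and then take $\sqrt q=\sqrt p-\sqrt w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Write $f=\sum_ha_hh$, and let $g$ be the average of $N$ independent draws from
$\Hc$, each equal to $h$ with probability $a_h$. For fixed $x$, the value
$g(x)$ is an average of $N$ independent variables in $[-1,1]$ with mean $f(x)$.
Hoeffding's inequality~\cite{H63} states that such an average satisfies
$\Pr[|g(x)-f(x)|>\eta]\le2\exp(-N\eta^2/2)$. Integrating against $\Dc+\Sr$,
which has total mass $2$, shows that the expectation of
$(\Dc+\Sr)(\{|g-f|>\eta\})$ is at most $4\exp(-N\eta^2/2)$. Some outcome
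$g\in\Cc_N$ does not exceed this expectation.
\end{proof}

\end{document}
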